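\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\Prob}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ve}{\vc{\varepsilon}}

\title{Limits of Abrupt Change Detection in Slowly Varying Systems
with Delayed Feedback, with Applications to Cyber Data Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the magnitude above which all unobservable
attacks can be detected in a linear Gaussian model whose state varies slowly but may
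react to the measurement noise. The state variations are bounded by
$\gamma|t-s|^\alpha$, with $1/2<\alpha\le1$ and $\gamma$ sufficiently small, and the
attack time is either known or ranges over a long horizon. The result holds for every
measurement matrix of full column rank and every feedback delay. For a rate-limited state
with $N$ comparable modes and a known attack time, the threshold is proportional to
$N^{1/6}$ in open loop, to $N^{7/30}$ under fast causal feedback, and to $N^{1/4}$ when
the state may anticipate the noise. Thus feedback has a polynomial cost, and causality
recovers a polynomial part of it. Under fast feedback, the threshold is attained by
comparing the Frobenius norms of two history matrices. We also find the fast-feedback
threshold for $0\le\alpha<1/2$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

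A control center uses its meter readings twice: to decide whether the system is healthy,
and to steer it. Through the second use, the measurement noise at one time enters the
physical state at later times. When the dynamics are known, this dependence can be
modeled and removed. This paper asks what can be detected when nothing is known about the
state except how fast it can move and how soon it can react.

\subsection{Data Attacks in Closed Loop}

An attack in the range of the measurement matrix leaves all state estimation residuals
unchanged~\cite{liu}. Sanandaji, Bitar, Poolla, and Vincent~\cite{source} observed that
such an \emph{unobservable} attack is still visible as a jump in time, provided that the
state variations are bounded. They monitor the largest singular value of a history matrix
and give a sufficient condition for detection. Their proofs bound the state along each
sample path, so they allow any dependence between the state and the noise. However, their
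condition requires an attack larger than the norm of a whole noise vector, whatever the
window length, and it comes with no converse.

The usual way to lower such a threshold is to average over time and test the energy of
the result. Its analysis needs the inner product of the drift and the noise to be
centered, which fails in closed loop. One may therefore ask whether feedback defeats only
this test or all tests, whether causality of the feedback helps, and how much delay makes
a closed loop as easy to monitor as an open one.

\subsection{Related Work}

Fouladirad and Nikiforov~\cite{fouladirad} give optimal fault detectors for nuisance
parameters that are unknown and non-random. Cao et al.~\cite{cao} build affine and
quadratic change detectors by convex optimization, and prove near-optimality for the
affine ones. Minimax rates for a change in a piecewise constant high-dimensional mean are
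obtained in~\cite{enikeeva,lgs}, and jumps in smooth high-dimensional trends are studied
in~\cite{bai}. In these works the nuisance does not react to the noise. Work on stealthy
attacks in control systems, such as~\cite{bpg,zhou}, allows feedback but assumes a known
plant model.

Two results from other fields are closest to ours in spirit. Canonne et
al.~\cite{canonne} show that Gaussian mean testing is harder when the corrupted samples
are chosen after seeing all the clean ones. Li et al.~\cite{li} characterize the capacity
of a channel with a causal, power-limited jammer. Neither treats a slowly varying
nuisance.

Several of our tools are classical. Energy statistics, and lower bounds from randomly
oriented or randomly placed signals, come from the theory of Ingster~\cite{ingster}. The
open-loop case below follows from such arguments and serves only as a baseline. The idea
that a causal function of the noise can imitate a random signal is the innovations
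representation~\cite{hitsuda,kailath}. For $\alpha>1/2$ that imitation is too rough to be
an admissible state trajectory. The main work is to find exactly how much of it an
admissible state can reproduce.

\subsection{Main Contributions}

Theorem~\ref{th:main} gives matching upper and lower bounds on the detection threshold
for $1/2<\alpha\le1$, every matrix of full column rank, every delay, and every error
probability $\delta\le1/10$. It assumes slow variation, and its lower bound assumes a
known attack time or a long horizon. The constants depend only on $\alpha$, and there is
no logarithmic gap. The detector is explicit and is valid under all nonlinear and
randomized feedback laws.

Under the same assumptions, Theorem~\ref{th:norm} shows that the squared thresholds for
open-loop, fast causal, and anticipating states are three different $\ell_q$-norms of one
sequence. For a rate-limited state, $q=3/2$, $5/4$, and $6/5$. The last two thresholds
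merge when $0<\alpha<1/2$. Theorem~\ref{th:zero} gives the closed-loop threshold under
the original constraint of~\cite{source}, which is $\alpha=0$, for a known attack time
and a drift below the noise level.

\subsection{Notation}

Vectors are boldface, and $x(i)$ is an entry of $\vc x$. The Euclidean and spectral norms
are written $\|\cdot\|$, and the Frobenius or Hilbert--Schmidt norm is $\|\cdot\|_F$.
Unless stated otherwise, positive constants $c,C$ and those implied by $\lesssim$ and
$\asymp$ depend only on $\alpha$. The Kullback--Leibler divergence is $\KL$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup}

\subsection{Measurement Model}

We use the DC measurement model of~\cite{source}, with the sign of the attack reversed:
\begin{equation}
\vc y^t=H\vc x^t+\one_{t\ge t_a}\,\vc a+\vc e^t,\qquad t\in\mathbb Z.
\label{eq:model}
\end{equation}
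The matrix $H\in\real^{M\times N}$ has singular values $\sigma_1\ge\dots\ge\sigma_N>0$.
There is a filtration $(\cF_t)$ such that $\vc e^t\sim\mathcal N(0,\nu^2I)$ is
$\cF_t$-measurable and independent of $\cF_{t-1}$.

\subsection{Attack Model}

The attack is a fixed unknown vector $\vc a$ in the range of $H$, and $\vc a=0$ means no
attack. It starts at a fixed unknown time $t_a\in\{1,\dots,L\}$. Thus $L=1$ means that
the time is known.

\subsection{Systems with Bounded State Variations and Feedback}

The state is a random process which almost surely satisfies
\begin{equation}
\|\vc x^t-\vc x^s\|\le\gamma|t-s|^\alpha\qquad\text{for all }s\neq t.
\label{eq:var}
\end{equation}
The case $\alpha=1$ is a ramp-rate limit, and $\alpha=0$ is the constraint
of~\cite{source}. We consider the following nested \emph{information patterns}.
\begin{itemize}
\item \emph{Open loop:} the state process is independent of the noise process.
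\item \emph{Delay $\ell\in\{1,2,\dots\}$:} each $\vc x^t$ is $\cF_{t-\ell}$-measurable.
\item \emph{Anticipating:} the state may depend on the noise in any way.
\end{itemize}

A detector knows $H,\nu,\gamma,\alpha$, and the pattern. Fix $0<\delta\le1/10$. The
\emph{detection threshold} $\rho$ is the infimum of the numbers $\rho'$ for which some
detector raises an alarm with probability at most $\delta$ when $\vc a=0$, and at least
$1-\delta$ when $\|\vc a\|\ge\rho'$. Both guarantees must hold for every admissible state
process and every $t_a$. We write
\[
B:=\lceil\log(L/\delta)\rceil\ge3 .
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{State Estimation}

\subsection{Modes and Bands}

The component of $\vc y^t$ orthogonal to the range of $H$ is pure noise. Our detectors
ignore it, and in our lower bounds it is independent of everything else. We may therefore
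use the singular vectors as coordinates and take
$H=\mathrm{diag}(\sigma_1,\dots,\sigma_N)$. Group the coordinates into the nonempty
\emph{bands}
\[
I_j:=\{i\le N:\ B(2^j-1)<i\le B(2^{j+1}-1)\},\qquad j=0,\dots,J.
\]
Put $n_j:=2^jB$ and $\bar\sigma_j:=\max_{i\in I_j}\sigma_i$. Then $|I_j|\le n_j$, with
equality for $j<J$.

\subsection{Tracking Errors}

Let $\alpha>0$. In band $j$, a moving average of length $\tau$ estimates $H\vc x^t$ with
mean squared error of order at most
$\gamma^2\bar\sigma_j^2\tau^{2\alpha}+\nu^2n_j/\tau$. The length that balances the two
terms, and their common value, are
\begin{equation}
\tau_j:=\Big(\frac{\nu^2n_j}{\gamma^2\bar\sigma_j^2}\Big)^{1/(2\alpha+1)},
\qquad G_j:=\frac{\nu^2n_j}{\tau_j}.
\end{equation}
Note that $\tau_{j+1}\ge2^{1/3}\tau_j$. With $\sigma_i:=0$ for $i>N$, we have
$G_j=2^jr_{2^j}$ for the nonincreasing sequence
\begin{equation}
r_i:=\Big(\frac{\gamma^2(\nu^2B)^{2\alpha}\,\sigma^2_{1+(i-1)B}}{i}\Big)^{1/(2\alpha+1)},
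\qquad i\ge1.
\label{eq:r}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of a History Matrix Detector under Feedback}

\subsection{Time Scales}

Let $1/2<\alpha\le1$. An attack of energy $uG_j$ in band $j$ has three time scales, which
we measure in units of $\tau_j$:
\[
U:=u^{1/(2\alpha)},\qquad T:=u^{1/\alpha},\qquad h:=u^{2/(2\alpha-1)}.
\]
In the same units the delay is $\lambda:=\ell/\tau_j$. Define the \emph{exposed area}
\begin{equation}
A:=\begin{cases}
T&\text{in open loop},\\
\min\{T,\ \max(T,\lambda)\max(h,\lambda)\}&\text{with delay }\ell,\\
h^2&\text{for an anticipating state}.
\end{cases}
\label{eq:area}
\end{equation}
Write $A_j$ for its value in band $j$ at $u=u_j$. The numbers $u_j$ and the
\emph{detection level} $\Phi$ are defined by
\begin{equation}
u_jA_j=\frac{\nu^2B}{\tau_j\Phi}\quad(0\le j\le J),\qquad \sum_{j=0}^Ju_jG_j=\Phi .
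\label{eq:level}
\end{equation}
The map $u\mapsto uA$ is an increasing bijection of $(0,\infty)$. Hence each $u_j$
decreases continuously with $\Phi$, and \eqref{eq:level} has a unique solution, which can
be found by bisection. The weights
\[
p_j:=u_jG_j/\Phi=2^ju_j^2A_j
\]
sum to one. Since $A>1$ for $u>1$, this forces $u_j\le1$, so that $h\le T\le U\le1$. Each
band falls in one of five cases:
\begin{center}
\begin{tabular}{c|ccccc}
case&(a)&(b)&(c)&(d)&(e)\\\hline
condition&$\lambda\le h$&$h<\lambda\le T$&$T<\lambda\le U$&$\lambda>U$, or open loop&anticipating\\
$A$&$hT$&$\lambda T$&$\lambda^2$&$U^2$&$h^2$
\end{tabular}
\end{center}
For $0<\alpha<1/2$, the open-loop case (d) is defined in the same way. For the other
patterns we then set $u_j=T=U=1$, let \eqref{eq:level} define $\Phi$ and $A_j$, and put
$h:=A_j$. We call this case (f). In all six cases $A\le T\le U\le1$.

\begin{remark}
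The idea behind \eqref{eq:area} is as follows. An attack in a random direction adds $u$
to the covariance of the readings on the quadrant $\{t,s\ge t_a\}$, and $A$ is the area
of the part that the state cannot imitate or cancel. In open loop this is a square of
side $U$. Causal feedback can create covariance away from the diagonal, but by
\eqref{eq:var} it needs a lag $h$ to do so. Along the diagonal, the state needs a time
$T$ to raise its own variance by $u$. This leaves a strip of area $hT$. An anticipating
state can also fill the strip, except for a corner of side $h$.
\end{remark}

\subsection{History Matrices $\Delta^t_\pm$}

Fix a candidate time $t$ and a band $j$, and restrict all readings to $I_j$. Let
$\nabla_w$ be the average of $\vc y^t,\dots,\vc y^{t+w-1}$ minus the average of
$\vc y^{t-w},\dots,\vc y^{t-1}$.

In cases (a) and (b), put
\[
w:=\lceil\tau_jA/T\rceil,\qquad K:=\lceil\tau_jT/w\rceil,\qquad
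v:=\lceil\tau_jA/U\rceil\le w .
\]
Cut the samples $t-Kw,\dots,t+Kw-1$ into $2K$ consecutive \emph{cells} of length $w$. Let
$\vc b$ and $\vc b'$ be the averages of the last $\lceil\tau_j\rceil$ and the last
$\lceil\tau_jU\rceil$ readings before the first cell. The history matrices $\Delta^t_-$
and $\Delta^t_+$ have as columns the first $K$ and the last $K$ cell averages, each minus
$\vc b$. Define
\begin{equation}
Q_j^t:=\frac{\|\Delta_+^t\|_F^2-\|\Delta_-^t\|_F^2}{K}+2\ip{\vc b-\vc b'}{\nabla_v}.
\label{eq:history}
\end{equation}
Short cells leave the feedback little time to correlate the state with the noise. The
baseline $\vc b$ has little noise but may be biased in the direction of the attack, and
the last term corrects for this.

In the other cases we use the energy statistic
\begin{equation}
Q_j^t:=\|\nabla_w\|^2-2\nu^2|I_j|/w,
\label{eq:energy}
\end{equation}
with $w:=\max\{1,\lfloor\tau_j\sqrt A/2\rfloor\}$ in (c)--(e) and $w:=\lceil\tau_j\rceil$
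in (f). Finally, $Q^t:=\sum_jQ_j^t$.

\subsection{Detectability Analysis}

The main theorem states that $Q^t$ estimates the attack energy to within the level
$\Phi$, and that no detector does better in order.

\begin{theorem}\label{th:main}
Consider \eqref{eq:model}--\eqref{eq:var} with $1/2<\alpha\le1$ and any of the
information patterns. Let $\Phi$ solve \eqref{eq:level}, and assume $\Phi\le\nu^2B$.
\begin{enumerate}
\item[(i)] If $\vc a=0$ or $t_a=t$, then with probability at least $1-e^{-B}$,
\[
\big|Q^t-\|\vc a\|^2\big|\le C\big(\Phi+\sqrt\Phi\,\|\vc a\|\big).
\]
Hence the rule ``raise an alarm if $\max_{1\le t\le L}Q^t>C\Phi$'' shows that
$\rho^2\lesssim\Phi$.
\item[(ii)] There is an absolute constant $C_0$ such that, if $L=1$ or
$L\ge C_0\tau_J^2$, then $\rho^2\gtrsim\Phi$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For the three basic patterns the threshold has a closed form.

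\begin{theorem}\label{th:norm}
Let $0<\alpha\le1$ with $\alpha\ne1/2$, and let $L=1$ or $L\ge C_0\tau_J^2$. Define $q$ by
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{c|ccc}
&open loop&delay $\ell$&anticipating\\\hline
$\alpha>1/2$&$\dfrac{2\alpha+1}{\alpha+1}$&
$\dfrac{4\alpha^2+2\alpha-1}{2\alpha^2+3\alpha-1}$&$\dfrac{4\alpha+2}{2\alpha+3}$\\
$\alpha<1/2$&$\dfrac{2\alpha+1}{\alpha+1}$&$1$&$1$
\end{tabular}
\end{center}
Assume $2\ell\|r\|_q\le\nu^2B$, where $\ell$ is read as $1$ for the open-loop and
anticipating patterns. Then
\[
\rho^2\asymp\|r\|_q=\Big(\sum_{i\ge1}r_i^q\Big)^{1/q}.
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\begin{remark}
With the other parameters fixed, $2\ell\|r\|_q\le\nu^2B$ holds for all small $\gamma$. A
fixed delay then gives no more protection than a delay of one sample. For $\alpha<1/2$,
the squared threshold is of the order of the whole tracking error $\sum_jG_j$.
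\end{remark}

The last theorem returns to the constraint of~\cite{source}.

\begin{theorem}\label{th:zero}
Let $\alpha=0$, $L=1$, $\delta=1/10$, and $\gamma\|H\|\le\nu$. Suppose that only the
samples $t_a-w,\dots,t_a+w-1$ are observed. Both for delay $1$ and for an anticipating
state,
\[
\rho^2\asymp\gamma^2\|H\|^2+\frac{\gamma\nu\|H\|_F}{\sqrt w}+\frac{\nu^2\sqrt N}{w}.
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\begin{remark}
By comparison, the sufficient condition of \cite[Theorem~3]{source} requires
$\|\vc a\|>2\nu\sqrt M+2\gamma\|H\|$ for every $w$.
\end{remark}

\begin{remark}
Our thresholds are worst cases over all admissible feedback laws and all unobservable
attacks. A particular controller, or a restriction to sparse attacks, may permit a lower
threshold. We do not treat the critical exponent $\alpha=1/2$, the fast regime
$\Phi>\nu^2B$, or sharp constants.
\end{remark}

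%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Case Study -- Large Networks with Ramp-Rate Limits}

Take $\alpha=1$, $L=1$, and $\delta=1/10$. Suppose that $\|H\|_F^2\ge c_1N\|H\|^2$, and
let the constants in this section depend on $c_1$. This holds for connected, fully
metered DC networks of bounded degree whose susceptances lie between two positive
constants. Indeed, $\|H\|$ is then bounded above, and the column norms of $H$ are bounded
below. Put
\[
t_*:=\big(\nu/(\gamma\|H\|)\big)^{2/3},\qquad \rho_*:=(\gamma\|H\|\nu^2)^{1/3},
\]
and assume $t_*\ge C\sqrt N$. Theorem~\ref{th:main} gives the following thresholds.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l}
pattern&order of $\rho/\rho_*$\\\hline
anticipating&$N^{1/4}$\\
$\ell/t_*\le N^{-1/15}$&$N^{7/30}$\\
$N^{-1/15}\le\ell/t_*\le N^{1/12}$&$N^{2/9}(t_*/\ell)^{1/6}$\\
$N^{1/12}\le\ell/t_*\le N^{1/6}$&$N^{1/4}(t_*/\ell)^{1/2}$\\
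$\ell/t_*\ge N^{1/6}$, or open loop&$N^{1/6}$
\end{tabular}
\end{center}
In particular, open-loop detectability is recovered, up to a constant, exactly when
$\ell\gtrsim N^{1/6}t_*$.

To derive the table, note that enlarging a singular value or adding a mode can only
increase $\rho$. At least $c_1N/2$ singular values exceed $\sqrt{c_1/2}\,\|H\|$, so it
suffices to treat equal singular values. Then $\tau_{j+1}=2^{1/3}\tau_j$. By
\eqref{eq:level}, $u_j$ is a continuous piecewise power of $\tau_j$ with exponents at
least $-1/2$. Thus $p_{j+1}\ge\sqrt2\,p_j$, and $p_J\asymp1$. In the last band,
therefore,
\[
u^2A\asymp N^{-1},\qquad\tau_J\asymp N^{1/3}t_*,\qquad\Phi\asymp uN^{2/3}\rho_*^2 .
\]
Here $u^2A=\min\{u^3,\max(u^5,\lambda u^3,\lambda^2u^2)\}$ with delay, $u^2A=u^3$ in open
loop, and $u^2A=u^6$ for an anticipating state. Solving for $u$ gives the table. It also
gives $\Phi\lesssim\nu^2\sqrt N/t_*$, so Theorem~\ref{th:main} applies.

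%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

Replacing $(\vc y,\vc x,\vc a,H)$ by $(\vc y/\nu,\vc x/\gamma,\vc a/\nu,\gamma H/\nu)$,
we assume $\nu=\gamma=1$. We prove Theorem~\ref{th:main} also for $0<\alpha<1/2$, in
cases (d) and (f). In (f) we assume $\ell\Phi\le B$, with $\ell=1$ for an anticipating
state. The definitions give
\begin{equation}
\bar\sigma_j\tau_j^\alpha=\sqrt{G_j},\qquad
n_ju_j^2A_j=p_jB,\qquad
\tau_jA_j=\frac{B}{\Phi u_j}\ge\frac B\Phi\ge1,\qquad
\frac{n_j}{\tau_j^2A_j}=\frac{p_j\Phi^2}{B}.
\label{eq:id}
\end{equation}
By the third relation, rounding changes each window length by at most a constant factor,
and every window length is $\gtrsim B/\Phi$.

\begin{lemma}\label{lem:tools}
Let $x>0$, and let $\xi_i$ be independent standard normal variables.
\begin{enumerate}
\item[1)] For real weights $\omega_i$,
$\Prob{|\sum\omega_i(\xi_i^2-1)|>4\|\omega\|_2\sqrt x+4\|\omega\|_\infty x}\le4e^{-x}$.
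\item[2)] If $Z$ consists of $n$ independent copies of a centered Gaussian element of a
Hilbert space, then $\Prob{\|Z\|^2>9\theta\,\E\|Z\|^2}\le4e^{-\theta n}$ for
$\theta\ge1$.
\item[3)] For finitely many $\cF_{t-1}$-measurable vectors $\vc g^t$ and a constant $V$,
\[
\Prob{\Big|\sum_t\ip{\vc g^t}{\vc e^t}\Big|>\sqrt{2Vx},\ \sum_t\|\vc g^t\|^2\le V}\le2e^{-x}.
\]
\item[4)] If $\Sigma_1\succeq I$ and $\|\Sigma_1-\Sigma_0\|_F\le1/4$, then
$\KL(\mathcal N(0,\Sigma_1)\,\|\,\mathcal N(0,\Sigma_0))\le\|\Sigma_1-\Sigma_0\|_F^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is \cite[Lemma~1]{lm}, applied separately to the positive and the negative
weights. Part 2 follows by diagonalizing the covariance and taking $x=\theta n$. Part 3
is Markov's inequality for the martingales
$\exp(\pm\theta\sum\ip{\vc g^t}{\vc e^t}-\frac{\theta^2}{2}\sum\|\vc g^t\|^2)$. In part 4,
$\Sigma_0\succeq\frac34I$, so the eigenvalues $\mu_i$ of
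$\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ lie in $[-\frac13,\frac13]$. The
divergence equals
$\frac12\sum(\mu_i-\log(1+\mu_i))\le\frac12\sum\mu_i^2\le\frac89\|\Sigma_1-\Sigma_0\|_F^2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:main}(i)}

Let $\mathcal G$ be the event that the following bounds hold in every band. In cases
(c)--(f), the noise part of $\nabla_w$ has squared norm at most $Cn_j/w$. In cases (a)
and (b), the noise parts of $\vc b$ and $\vc b'$ have squared norms at most $CG_j$ and
$CG_j/U$, and the squared norms of the noise parts of the $2K$ cell averages have average
at most $Cn_j/w$. Apply Lemma~\ref{lem:tools}.1 with $x$ a large multiple of $n_j=2^jB$
and sum over $j$. This gives $\Prob{\mathcal G^c}\le e^{-B}/2$.

Let $\vc a_j$ be the part of $\vc a$ in band $j$. We claim that
$Q_j^t-\|\vc a_j\|^2$ is a sum of three terms:
\begin{itemize}
\item a \emph{bias}, of size $\lesssim p_j\Phi+\sqrt{p_j\Phi}\,\|\vc a_j\|$ on
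$\mathcal G$;
\item a \emph{martingale} $\sum_s\ip{\vc g^s}{\vc e^s}$, with $\vc g^s$ supported on
$I_j$ and $\cF_{s-1}$-measurable, whose variation $\sum_s\|\vc g^s\|^2$ is
$\lesssim(p_j\Phi+\|\vc a_j\|^2)\Phi/B$ on $\mathcal G$;
\item a \emph{quadratic form} $\sum\omega_i(\xi_i^2-1)$ in the noise of band $j$, with
$\|\omega\|_\infty\lesssim\Phi/B$ and $\|\omega\|_2^2\lesssim p_j\Phi^2/B$.
\end{itemize}
Granting this, sum over the bands. The Cauchy--Schwarz inequality bounds the biases, and
parts 3 and 1 of Lemma~\ref{lem:tools} with $x=2B$ bound the other terms. Since
$6e^{-2B}\le e^{-B}/2$, the stated inequality follows. The false alarm probability is
then at most $Le^{-B}\le\delta$. An attack with $\|\vc a\|^2\ge C'\Phi$, for $C'$ large,
is missed with probability at most $e^{-B}\le\delta$.

To prove the claim, drop the index $j$ and recall that $uG=p\Phi$.

\emph{Cases (c)--(f).} Write $\nabla_w=\vc a+\vc d+\ve$, where $\vc d$ is the drift and
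$\ve\sim\mathcal N(0,2I/w)$. We have $\|\vc d\|^2\lesssim G(w/\tau)^{2\alpha}\lesssim uG$,
because $w\lesssim\tau U$. So $\|\vc d\|^2+2\ip{\vc a}{\vc d}$ is a bias. The term
$2\ip{\vc a}{\ve}$ is a martingale with variation $8\|\vc a\|^2/w$. The term
$\|\ve\|^2-2|I|/w$ is a quadratic form with
$\|\omega\|_2^2\le4n/w^2\lesssim n/(\tau^2A)$, as required by \eqref{eq:id}.

It remains to treat $2\ip{\vc d}{\ve}$. In (e) and (f) it is a bias, because
$\|\vc d\|\|\ve\|\lesssim G(w/\tau)^{\alpha-1/2}\asymp uG$ on $\mathcal G$. In (c) and
(d) with a finite delay, $\ell>\tau T\ge1$ and $\ell\ge\tau\sqrt A$, so $2w\le\ell$.
Hence $\vc d$ is $\cF_{t-w-1}$-measurable. In open loop the same is true for the
filtration generated by the whole state process and the past noise. The term is then a
martingale with variation $8\|\vc d\|^2/w\lesssim p\Phi^2/B$.

\emph{Cases (a) and (b).} Here $Kw\asymp\tau T$ and $A\le T^2$. Let $\vc S$ be the band
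part of $H\vc x^{t-Kw}$, and put $\vc c:=\vc S-\vc b$ and $\vc c':=\vc S-\vc b'$. These
vectors are $\cF_{t-Kw-1}$-measurable. Split $\vc c'=\vc d'-\ve'$ into drift and noise,
and write $\nabla_v=\vc a+\vc d+\ve$ as before. The average of cell $k$ is
$\vc S+\vc a_k+\vc d_k+\ve_k$, where $\vc a_k=0$ in the first $K$ cells and
$\vc a_k=\vc a$ in the others. By \eqref{eq:var} and \eqref{eq:id}, on $\mathcal G$,
\begin{equation}
\|\vc c\|^2\lesssim G,\quad\|\vc c'\|^2\lesssim G/U,\quad\|\vc d'\|^2\lesssim uG,\quad
\|\vc d_k\|\lesssim u\sqrt G,\quad
\|\vc d\|\lesssim(A/U)^\alpha\sqrt G\le u^{3/2}\sqrt G.
\label{eq:sizes}
\end{equation}
In (a), let $\tilde{\vc d}_k$ be the band part of $H\vc x^s$ at the first sample $s$ of
cell $k$, minus $\vc S$. In (b), where $w=\ell$, let $\tilde{\vc d}_k:=\vc d_k$. In both
cases $\tilde{\vc d}_k$ is measurable before cell $k$ begins, and
$\|\tilde{\vc d}_k\|\lesssim u\sqrt G$. Let $\pi_k=-1/K$ in the first $K$ cells and
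$\pi_k=1/K$ in the others. Since $\vc b-\vc b'=\vc c'-\vc c$, expanding
\eqref{eq:history} gives
\begin{align*}
Q^t_j-\|\vc a\|^2
={}&2\ip{\vc a}{\vc d'}+2\ip{\vc c'-\vc c}{\vc d}
+\sum_k\pi_k\big[2\ip{\vc c+\vc a_k}{\vc d_k}+\|\vc d_k\|^2
+2\ip{\vc d_k-\tilde{\vc d}_k}{\ve_k}\big]\\
&-2\ip{\vc a}{\ve'}+2\ip{\vc c'-\vc c}{\ve}
+2\sum_k\pi_k\ip{\vc c+\vc a_k+\tilde{\vc d}_k}{\ve_k}\\
&+\sum_k\pi_k\|\ve_k\|^2 .
\end{align*}
The first line is a bias. For all its terms but the last, this follows from
\eqref{eq:sizes} and $U^{-1/2}\le u^{-1/2}$. The last term vanishes in (b), and in (a) it
is $\lesssim h^\alpha\sqrt G\cdot\sqrt{G/h}=uG$. The second line is a martingale, whose
variation on $\mathcal G$ is
\[
\lesssim\frac{\|\vc a\|^2}{\tau U}+\frac{G}{Uv}+\frac{G+\|\vc a\|^2}{\tau T}
\lesssim\frac{n}{\tau^2A}+\frac{\|\vc a\|^2}{\tau A}.
\]
The third line is centered because $\sum\pi_k=0$. It is a quadratic form with at most
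$2Kn$ weights $\pm1/(Kw)$, so $\|\omega\|_2^2\le2n/(Kw^2)\lesssim n/(\tau^2A)$. Now
\eqref{eq:id} proves the claim. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:main}(ii)}

We first construct two nearly indistinguishable scenarios for one mode, in continuous
time with unit $\tau_j$. We then combine the bands and sample in time.

Let $W,W'$ be two-sided Brownian motions and $\xi,\zeta$ standard normal variables, all
independent. Given functions $f_0,f_1,\varphi$, a kernel $F$, and $0<\kappa\le1$, set
\begin{align*}
z_0(t)&:=\kappa f_0(t)\xi+\kappa^2\!\int F(t,s)\,dW(s),
&dY_0&:=z_0\,dt+dW,\\
z_1(t)&:=\kappa f_1(t)\xi+\kappa^2\!\int F(t,s)\,dW'(s)
+\kappa\sqrt u\,\zeta\,(\varphi(t)-\one_{t\ge0}),
&dY_1&:=(z_1+\kappa\sqrt u\,\zeta\one_{t\ge0})\,dt+dW.
\end{align*}
Thus $z_0$ is a state with feedback and no attack, while $z_1$ is an open-loop state
accompanied by an attack. Let $\Sigma_0,\Sigma_1$ be the covariance operators of
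$dY_0,dY_1$ on $L^2(\real)$. Then $\Sigma_1\succeq I$. The term $\kappa^4FF^*$ occurs in
both, so $\Sigma_1-\Sigma_0$ has the kernel
\begin{equation}
\kappa^2\big[D(t,s)-F(t,s)-F(s,t)\big],\qquad
D(t,s):=f_1(t)f_1(s)+u\varphi(t)\varphi(s)-f_0(t)f_0(s).
\label{eq:kernel}
\end{equation}
For $m>0$, let $[z]_m$ be the supremum of $(\E|z(t)-z(s)|^2)^{1/2}/|t-s|^\alpha$ over
distinct $s,t$ that both lie in $[m/2,m]$ or both lie in $[-m,-m/2]$. Write
$\psi(m):=\min(m,1/m)$.

\begin{lemma}\label{lem:mode}
In each of the cases (a)--(f), one can choose $f_0,f_1,\varphi$ supported in $[-12,12]$
and $F$ supported in $[-12,12]^2$ with the following properties.
\begin{enumerate}
\item[1)] In (d), $F=0$. In (a), (b), (c), and (f), $F(t,s)=0$ unless $s\le t-\lambda$.
\item[2)] $\|\Sigma_1-\Sigma_0\|_F^2\lesssim\kappa^4u^2A$.
\item[3)] For $z\in\{z_0,z_1\}$ and some $\eta=\eta(\alpha)>0$,
\[
\E\!\int|z''|^2\lesssim\kappa^2A^{-4},\qquad
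[z]_m\lesssim\kappa\big(\psi(m)^\eta+\psi(m/\Theta)^\eta+\vartheta\big).
\]
Here $\Theta=U$ in (d), $\Theta=h$ in (e), and $\Theta=T$ otherwise. Also,
$\vartheta=(h/T)^{\alpha-1/2}$ in (a), $\vartheta=(h/\lambda)^{\alpha-1/2}$ in (b) and
(c), and $\vartheta=0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth nondecreasing function $\beta$ equal to $0$ on $(-\infty,1]$ and to $1$ on
$[2,\infty)$. Put $\chi(t):=1-\beta(|t|/6)$. In each construction below, the functions
$f_0$, $f_1$, $\varphi-\one_{t\ge0}$, and $F(\cdot,s)$ are $C^2$. They vary on scales no
smaller than $A$, so their second derivatives are $O(A^{-2})$. This gives the bound on
$z''$. In estimating $[z]_m$ we omit the factor $\kappa$. The variation of a factor
$\chi(t)$ contributes $O(\one_{6\le m\le24})$, which is allowed.

\emph{Case (d).} Take $f_0=f_1=0$, $F=0$, and $\varphi(t)=\chi(t/U)\one_{t\ge0}$. Then
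$\|D\|_F^2\lesssim u^2U^2$. The process $z_1$ varies only on $[6U,12U]$, with root mean
square speed $\lesssim\sqrt u/U=U^{\alpha-1}$. Hence
$[z_1]_m\lesssim\one_{6U\le m\le24U}$.

\emph{Case (e).} Take $f_0=f_1=0$ and $\varphi=\chi\one_{t\ge0}$. Let
\[
F(t,s):=D(t,s)\,\frac{t^3}{t^3+s^3+h^3}\quad\text{for }t,s\ge0,
\]
and $F:=0$ otherwise. On the positive quadrant, the bracket in \eqref{eq:kernel} lies
between $0$ and $uh^3/(t^3+s^3+h^3)$, and elsewhere it vanishes. Its squared integral is
$\lesssim u^2h^2$. The $t$-derivative of the fraction in $F$ lies between $0$ and
$3t^2/(t^3+s^3+h^3)$, so its $L^2(ds)$-norm is $\lesssim t^2(t+h)^{-5/2}$. Since
$u=h^{\alpha-1/2}$, its contribution to $[z]_m$ is
\[
\lesssim um^{3-\alpha}(m+h)^{-5/2}\le\psi(m/h)^{\alpha-1/2}.
\]

\emph{Cases (a), (b), (c), and (f).} Take $f_1=\chi$, $\varphi=\chi\one_{t\ge0}$, and
$f_0=\chi g$, where
\[
g(t):=1+(\sqrt{1+u}-1)\,\beta\big(t/(2T)\big).
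\]
Then $|D|\le u$. For $s<t$, we have $D(t,s)=0$ if $s\ge4T$, and also if $s<0$ and
$t\le2T$. Define a nonincreasing lag function $\mu$. In (b) and (c), $\mu(s):=\lambda$.
In (a) and (f),
\[
\mu(s):=T\quad(s\le0),\qquad\mu(s):=\min\{T,\ h\sqrt{4T/s}\}\quad(s>0).
\]
The longer lag near $s=0$ leaves room in \eqref{eq:var} for the other bands. Put
\[
F(t,s):=D(t,s)\,\beta_t(s),\qquad\beta_t(s):=\beta\big((t-s)/\mu(s)\big).
\]
If $F(t,s)\ne0$, then $s<4T$ and $t-s>\mu(s)$. In (a) and (f) we then have
$\mu(s)\ge h\ge\lambda$; in (f) the last step uses $\tau h=B/\Phi\ge\ell$. This proves
property 1.

For $s<t$, the bracket in \eqref{eq:kernel} is $D(t,s)(1-\beta_t(s))$, which vanishes
unless $t-s<2\mu(s)$. In (a) and (f) it also vanishes unless $0\le s<4T$, so its support
has area at most $\int_0^{4T}2\mu\le16hT=16A$. In (b) and (c) the area is at most
$2\lambda(2\lambda+4T)\lesssim A$. By symmetry, property 2 follows.

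For property 3, note that $g$ varies only on $[2T,4T]$, with speed
$\lesssim u/T=T^{\alpha-1}$. It therefore contributes $O(\one_{2T\le m\le8T})$. The
kernel $F$ vanishes for $t\le0$. For $m/2\le t<t'\le m$, write
\[
F(t',s)-F(t,s)=\big(D(t',s)-D(t,s)\big)\beta_t(s)+D(t',s)\big(\beta_{t'}(s)-\beta_t(s)\big).
\]
The first term comes from the variation of $\chi$ and $g$, and obeys the bounds already
given. The second vanishes unless $s<t'$ and $t-s<2\mu(s)$. In that range
$\mu(s)\ge\max\{\mu(m),(t-s)/2\}$. With $d:=t'-t$, the second term is thus at most
$Cu\min\{1,d/\max(\mu(m),t-s)\}$ in absolute value. Splitting the integral over $s<t'$ at
$t-s=\max(d,\mu(m))$, we find that its squared $L^2(ds)$-norm is
\begin{equation}
\lesssim\frac{u^2d^2}{\max(d,\mu(m))}.
\label{eq:rough}
\end{equation}
In (a) and (f) the second term vanishes for $m>12T$. In (f), \eqref{eq:rough} contributes
$\lesssim m^{1/2-\alpha}$ to $[z]_m$, for $m\le12$. In (a)--(c), use
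$\max(d,\mu)\ge d^{2-2\alpha}\mu^{2\alpha-1}$ and $u=h^{\alpha-1/2}$ to obtain the
contribution $(h/\mu(m))^{\alpha-1/2}$. This equals $\vartheta$ in (b) and (c). In (a) it
is at most $\vartheta+(m/T)^{(2\alpha-1)/4}$, and it is present only for $m\le12T$.
\end{proof}

\begin{lemma}\label{lem:pair}
There are two scenarios of the form \eqref{eq:model} that obey the information pattern,
with observation laws $P_0$ and $P_1$. The first has no attack. The second has $t_a=0$
and a random attack independent of the noise. They satisfy the following.
\begin{enumerate}
\item[1)] $\KL(P_1\|P_0)\le B/100$.
\item[2)] Outside an event of probability $e^{-100B}$, each state satisfies
\eqref{eq:var} with $1/3$ in place of $\gamma$, and the attack satisfies
$\|\vc a\|^2\ge c\Phi$.
\item[3)] For $|t|>13\tau_J$, we have $\vc y^t=\vc e^t$, independently of the state and
the other readings. There the state is $0$, except that after the attack it is
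$-H^{-1}\vc a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $p_0\ge1/4$, so that $\Phi\le4G_0$. In the first scenario let
$\vc x^t=0$. In the second, let $\vc a$ be $\kappa\sqrt{G_0}$ times the first unit
vector, and let $\vc x^t=-\min\{1,\max(t,0)/\tau_0\}\,\vc a/\sigma_1$. By \eqref{eq:id},
this state satisfies \eqref{eq:var} with constant $\kappa$. The divergence is at most
$\kappa^2G_0(\tau_0+1)/2\le\kappa^2B$. Take $\kappa=1/10$.

Now let $p_0<1/4$, and keep the indices $\mathcal J:=\{j\ge1:p_j\ge2^{-j}/4\}$. Then
\begin{equation}
\sum_{j\in\mathcal J}p_j\ge\tfrac12,\qquad
A_j\ge2^{-j}p_j\ge4^{-j-1}\quad(j\in\mathcal J).
\label{eq:keep}
\end{equation}

\emph{Construction.} For $j\in\mathcal J$, the preceding band $I_{j-1}$ has $n_j/2$
coordinates, all with $\sigma_i\ge\bar\sigma_j$. To each $i\in I_{j-1}$ assign an
independent copy of the objects in Lemma~\ref{lem:mode}, with the parameters of band $j$.
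With $z=z_0$ in the first scenario and $z=z_1$ in the second, set
\[
X_i(t):=\frac{z(t/\tau_j)}{\sigma_i\sqrt{\tau_j}},\qquad
x^t(i):=\int_t^{t+1}X_i,\qquad
e^t(i):=\sqrt{\tau_j}\,\Big[W\Big(\frac{t+1}{\tau_j}\Big)-W\Big(\frac t{\tau_j}\Big)\Big].
\]
In the second scenario, $a(i):=\kappa\sqrt{u_j/\tau_j}\,\zeta$. All other coordinates
carry only noise. Let $\cF_t$ be generated by all copies of $\xi,\zeta,W'$, the
increments of each $W$ up to $(t+1)/\tau_j$, and the other noise up to time $t$.
Property 1 of Lemma~\ref{lem:mode} gives the information pattern, and the supports give
assertion 3.

\emph{Divergence.} The readings $y^t(i)$ are the coefficients of $dY_0$ or $dY_1$ in an
orthonormal system. Passing to these coefficients preserves $\Sigma_1\succeq I$ and does
not increase the Hilbert--Schmidt norm. For small $\kappa$, Lemma~\ref{lem:tools}.4 and
\eqref{eq:id} give
\[
\KL(P_1\|P_0)\lesssim\kappa^4\sum_jn_ju_j^2A_j=\kappa^4B .
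\]

\emph{Attack size.} The energy placed in $I_{j-1}$ is $\kappa^2p_j\Phi/n_j$ times a
chi-square variable with $n_j/2$ degrees of freedom. A chi-square variable with $k$
degrees of freedom is below $c'k$, $c'<1$, with probability at most $(ec')^{k/2}$. For
small $c'$, a union bound and \eqref{eq:keep} give $\|\vc a\|^2\ge c'\kappa^2\Phi/4$
outside an event of probability $e^{-100B}/2$.

\emph{State variations in mean square.} Consider the indices $j$ that belong to one of
the six cases. By \eqref{eq:level}, $u_j$ is proportional to $\tau_j^{-b}$, where
\[
b=\Big(1+\frac1\alpha+\frac2{2\alpha-1}\Big)^{-1},\quad0,\quad-1,\quad
\frac\alpha{\alpha+1},\quad\Big(1+\frac4{2\alpha-1}\Big)^{-1},\quad0
\]
in (a)--(f), respectively. In each case $\tau_j\Theta_j$ is proportional to a positive
power of $\tau_j$, so it grows geometrically in $j$. In (b) and (c) the same holds for
$h_j/\lambda_j=\tau_jh_j/\ell$, which is below $1$. In (a), $\vartheta_j$ is a fixed
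positive power of $u_j^2A_j\le2^{-j}$. Therefore $\sum_j\vartheta_j^2\lesssim1$ and, for
every $m>0$,
\[
\sum_j\Big[\psi(m/\tau_j)^{2\eta}+\psi\big(m/(\tau_j\Theta_j)\big)^{2\eta}\Big]\lesssim1 .
\]
Let $z^{(j)}$ be the scalar process for index $j$, and define the pseudometric
\[
\varrho(s,t)^2:=\sum_{j\in\mathcal J}\tau_j^{2\alpha}\,
\E\big|z^{(j)}(t/\tau_j)-z^{(j)}(s/\tau_j)\big|^2 .
\]
Lemma~\ref{lem:mode} now gives $\varrho(s,t)\lesssim\kappa|t-s|^\alpha$ whenever $s$ and
$t$ have the same sign and are within a factor $2$ of each other. For $0\le s<t/2$, sum
this bound along $t,t/2,t/4,\dots$ down to $s$. This gives
$\varrho(s,t)\lesssim\kappa t^\alpha\lesssim\kappa(t-s)^\alpha$. Negative times are
treated alike, and times of opposite sign are joined through $0$. So the bound holds for
all $s,t$.

\emph{State variations along sample paths.} Let $\vc Z$ collect the $n_j/2$ copies of
$z^{(j)}$. Consider its difference quotient
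\[
\vc\Psi(s,t):=\int_0^1\vc Z'\big(s+y(t-s)\big)\,dy,\qquad(s,t)\in[-12,12]^2 .
\]
Moving $s$ and $t$ by at most $d$ changes $\vc\Psi$ by at most
$\sqrt d\,\|\vc Z''\|_{L^2}$. Also, $\E\|\vc Z''\|_{L^2}^2\lesssim\kappa^2n_j2^{8j}$ by
\eqref{eq:keep}. Apply Lemma~\ref{lem:tools}.2 to $\vc Z''$, and to $\vc\Psi$ at every
point of a grid of mesh $2^{-10j}$. Outside an event of probability
$C2^{20j}e^{-\theta n_j/2}$, comparison with the nearest grid point gives
\[
\|\vc\Psi(s,t)\|^2\lesssim\theta\big(\E\|\vc\Psi(s,t)\|^2+\kappa^2n_j4^{-j}\big)
\quad\text{on }[-12,12]^2 .
\]
Since $\vc Z$ is constant on each side of $[-12,12]$, it follows that for all real $s,t$,
\[
\|\vc Z(t)-\vc Z(s)\|^2\lesssim\theta n_j
\big(\E|z^{(j)}(t)-z^{(j)}(s)|^2+\kappa^24^{-j}|t-s|^{2\alpha}\big).
\]
For a large constant $\theta$, the exceptional probabilities sum to at most
$e^{-100B}/2$. By \eqref{eq:id}, $1/(\sigma_i^2\tau_j)\le\tau_j^{2\alpha}/n_j$ for
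$i\in I_{j-1}$. Summing over $j$ therefore gives
\[
\|\vc X(t)-\vc X(s)\|^2\lesssim\theta\big(\varrho(s,t)^2+\kappa^2|t-s|^{2\alpha}\big)
\lesssim\theta\kappa^2|t-s|^{2\alpha}.
\]
The averages $\vc x^t$ inherit this bound. A small constant $\kappa$ now gives assertions
1 and 2.
\end{proof}

We can now finish the proof. Suppose that a detector has both error probabilities at most
$\delta$ for attacks with $\|\vc a\|^2\ge c\Phi$. In any scenario below, freeze the state
at its previous value from the first time at which it would violate \eqref{eq:var}. The
frozen state is admissible and obeys the same information pattern, also conditionally on
$\vc a$ and $t_a$. Hence the error probability in the original scenario is at most
$\delta$ plus the probability of the exceptional events of Lemma~\ref{lem:pair}.

Assume first that $\delta\le e^{-B/3}$, which holds when $L=1$. Shift the scenarios of
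Lemma~\ref{lem:pair} so that $t_a=1$. The two errors sum to at most
$2\delta+2e^{-100B}\le3\delta$. By the Bretagnolle--Huber inequality
\cite[Lemma~2.6]{tsybakov}, they sum to at least
$\frac12e^{-\KL(P_1\|P_0)}\ge\frac12\delta^{0.03}$. This is impossible for
$\delta\le1/10$.

Otherwise, $\log L>B-1-B/3\ge B/3$ and $L\ge C_0\tau_J^2$. For large $C_0$, the horizon
contains $S:=\lfloor L/(30\tau_J)\rfloor\ge\sqrt L$ disjoint slots, each long enough for
a shifted copy of Lemma~\ref{lem:pair}. Without attack, run independent copies of the
first scenario in all slots and add their states. With attack, use the second scenario in
one slot chosen uniformly at random. At most three copies take different values at two
given times: the attacked copy, and those whose slots contain the two times. So
\eqref{eq:var} holds outside the exceptional events, and the two errors sum to at most
$2\delta+2Le^{-100B}<1/4$.

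The likelihood ratio of these two laws is the mean of $S$ copies of $R:=dP_1/dP_0$, which
are independent in the absence of an attack. Truncate each copy to
$R\one_{R\le\sqrt S}$. The truncated mean has expectation $1-P_1\{R>\sqrt S\}$ and
variance at most $S^{-1/2}$. The total variation distance is the expectation of the
positive part of one minus the likelihood ratio, so it is at most
\[
P_1\{R>\sqrt S\}+S^{-1/4}
\le\frac{B/100+1}{\frac12\log S}+S^{-1/4}
\le0.12+\frac2{\log S}+S^{-1/4}.
\]
Here we used $\E_{P_1}\max(\log R,0)\le\KL(P_1\|P_0)+1$ and $\log S\ge B/6$. For large
$C_0$ the distance is below $1/2$. The two errors then sum to more than $1/2$, a
contradiction. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:norm}}

Suppose that $A=u^{k-2}$ in all bands. Then \eqref{eq:level} gives
$u_j=(r_{2^j}/\Phi)^{1/(k-1)}$ and
\[
\Phi^q=\sum_j2^jr_{2^j}^q,\qquad q=\frac k{k-1}.
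\]
In case (f) the same formula for $\Phi$ holds with $q=1$. Since $r$ is nonincreasing,
$\|r\|_q\le\Phi\le2\|r\|_q$, and so $\ell\Phi\le B$. The cases (d), (a), and (e) have
\[
k=2+\frac1\alpha,\qquad k=2+\frac1\alpha+\frac2{2\alpha-1},\qquad k=2+\frac4{2\alpha-1},
\]
respectively, which give the stated values of $q$. For delay $\ell$ and $\alpha>1/2$, the
solution computed with $A=hT$ satisfies $\tau_jh_j\ge\tau_jA_j\ge B/\Phi\ge\ell$. Hence
every band is indeed in case (a), and this is the solution of \eqref{eq:level}. Now apply
Theorem~\ref{th:main}, together with its extension to $\alpha<1/2$ proved above.
\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:zero}}

Shift time so that $t_a=0$. After normalization, $\|H\|\le1$. Over all $N$ coordinates,
$\nabla_w=\vc a+H\vc d+\ve$ with $\|\vc d\|\le1$ and $\ve\sim\mathcal N(0,2I/w)$.
Whatever the dependence between $\vc d$ and $\ve$,
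\[
\Big|\|\nabla_w\|^2-\frac{2N}w-\|\vc a\|^2\Big|
\le\|H\|^2+2\|H\|\|\vc a\|+2\|H\ve\|+2|\ip{\vc a}{\ve}|+\Big|\|\ve\|^2-\frac{2N}w\Big|.
\]
The last three terms have expectations of order at most $\|H\|_F/\sqrt w$,
$\|\vc a\|/\sqrt w$, and $\sqrt N/w$. Markov's inequality gives the upper bound.

For the lower bound we treat the three terms separately. An attack of norm $\|H\|$ in the
first mode produces the same readings as an admissible jump of the state. Hence
$\rho\ge\|H\|$.

For the other two terms, take independent $a(i)\sim\mathcal N(0,v_i)$. Since
$\E e^{-\theta\|\vc a\|^2}\le(1+2\theta\sum v_i)^{-1/2}$, Markov's inequality gives
$\Prob{\|\vc a\|^2\le c\sum v_i}\le\sqrt{ec}$. For the third term, take $\vc x^t=0$ and
$v_i=\kappa/(w\sqrt N)$. By Lemma~\ref{lem:tools}.4, the divergence is at most
$w^2\sum v_i^2=\kappa^2$, while $\sum v_i=\kappa\sqrt N/w$.

For the second term, take $v_i=\kappa\sigma_i^2/(\|H\|_F\sqrt w)$, so that
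$\sum v_i=\kappa\|H\|_F/\sqrt w$. Without attack, use the integral feedback
\[
x^t(i):=\frac{v_i}{\sigma_i}\sum_{0\le s<\min(t,w)}e^s(i).
\]
With attack, use the same formula with an independent copy of the noise. As in
\eqref{eq:kernel}, the two covariance matrices of $(y^t(i))_{0\le t<w}$ differ by exactly
$v_iI$. The divergence is thus at most $w\sum v_i^2\le\kappa^2\|H\|^2\le\kappa^2$. The
state is a martingale with $\E\|\vc x^w\|^2=w\sum v_i^2/\sigma_i^2=\kappa^2$. By Doob's
inequality it stays in the ball of radius $1/2$, and so satisfies \eqref{eq:var}, with
probability at least $1-4\kappa^2$. Freeze it at a violation, as before.

In both constructions, Pinsker's inequality shows that the two worst-case errors against
attacks with $\|\vc a\|^2\ge c\sum v_i$ sum to at least
$1-\kappa-8\kappa^2-\sqrt{ec}$. This exceeds $2\delta$ for small $\kappa$ and $c$.
\hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
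\end{document}
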